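\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\SS{\mathbb{S}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cY{\mathcal{Y}}
\def\cV{\mathcal{V}}
\def\bra{\langle}
\def\ket{\rangle}
\def\eps{\varepsilon}
\def\ii{\sqrt{-1}\,}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\title{Scaling limit for interacting fermions on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The harmonic ensemble of degree $n$ on $\SS^d$ describes the ground state of $N_n$ free fermions. Katori and Shirai showed that its scaling limit is a determinantal point process with a Bessel kernel. We let the $N_n$ fermions repel each other through a Riesz potential with exponent $-1<s<d+2$ and coupling constant $g_n\ge0$, and prove that the ground states keep the same scaling limit if and only if $g_n=o(n^{2-s})$. The limit is taken after a uniformly random rotation, or at any fixed point if the ground states are rotation invariant, and it holds in total variation on bounded sets. Sufficiency follows from a result on arbitrary $N_n$-fermion states: if the kinetic energy is asymptotically minimal, the points can be coupled with the harmonic ensemble so that, in expectation, all but $o(N_n)$ of them coincide.
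\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Consider $N=2n+1$ fermions on the unit circle with the Hamiltonian
\[
-\sum_{j=1}^N\frac{\partial^2}{\partial\theta_j^2}
+\frac g2\sum_{j<k}\frac1{|e^{\ii\theta_j}-e^{\ii\theta_k}|^2},
\qquad g=\beta(\beta-2),\quad \beta\ge2 .
\]
Sutherland \cite{Su71} found that their positions in the ground state have density proportional to $\prod_{j<k}|e^{\ii\theta_j}-e^{\ii\theta_k}|^\beta$. For $g=0$ this is the eigenvalue distribution of the Circular Unitary Ensemble. It is a determinantal point process (DPP), and its scaling limit is the sine process. A fixed $g>0$ changes the strength of the repulsion at the scale of the mean spacing.

The case $g=0$ has an analogue in every dimension. Let $N_n$ be the dimension of the space of spherical harmonics on $\SS^d$ of degree at most $n$. The ground state of $N_n$ free fermions on $\SS^d$ gives a DPP called the \textit{harmonic ensemble} \cite{BMOC16}. Katori and Shirai \cite[Theorem 5.2]{KS20} proved that, magnified by the factor $n$ around a point, it converges weakly to the DPP $\Xi$ on $\R^d$ with kernel
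\begin{equation}\label{eq:Kd}
K^{(d)}(x,y)=\frac{J_{d/2}(|x-y|)}{(2\pi|x-y|)^{d/2}}
=\frac1{(2\pi)^d}\int_{|p|<1}e^{\ii p\cdot(x-y)}\,dp .
\end{equation}
This limit is also known as the Fermi-sphere process \cite{TSZ08}.

In this article we determine how much interaction their theorem tolerates. Let $v_s(r)=r^{-s}/s$ for $s\ne0$ and $v_0(r)=-\log r$, and consider $N_n$ spinless fermions on $\SS^d\subset\R^{d+1}$ with the Hamiltonian
\begin{equation}\label{eq:H}
H_n=-\sum_{j}\Delta_{u_j}+g_n\sum_{j<k}v_s(|u_j-u_k|),\qquad g_n\ge0 .
\end{equation}
We assume $d\ge1$ and $-1<s<d+2$. This range contains the potential $1/r$ in all dimensions, the Coulomb exponent $s=d-2$ for $d\ge2$, and Sutherland's model. In general no formula for the ground states is available, and they need not be determinantal. Our main result (Theorem~\ref{thm:main}) is that, for any choice of ground states,
\[
\text{the scaled point processes converge to $\Xi$}
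\quad\Longleftrightarrow\quad g_n=o(n^{2-s}).
\]
The configuration is viewed after a uniformly random rotation. Rotation invariant ground states always exist, and for them the statement holds at every fixed point. The convergence is in total variation on bounded sets. The theorem of \cite{KS20} is the case $g_n=0$.

Sufficiency rests on a statement in which no interaction appears (Theorem~\ref{thm:stability}). If the kinetic energy of an $N_n$-fermion state exceeds the minimum by $\delta n^2N_n$, then its points can be coupled with the harmonic ensemble so that the expected number of unmatched points is at most $C\delta^{1/4}N_n$. For necessity we show that an interaction of order $n^{2-s}$ or larger lowers the scaled Riesz energy per point by a definite amount, which convergence to $\Xi$ forbids.

The limit $\Xi$ is known to be universal among several families of DPPs. Katori and Shirai \cite{KS22} obtained it on compact Riemannian manifolds, and Deleporte and Lambert \cite{DL21} for free fermions in an external potential. Kro\'o and Lubinsky \cite{KL13} and Huang \cite{H26} proved Paley--Wiener limits for multivariate polynomial kernels with locally continuous positive weights. These results go through the asymptotics of a correlation kernel, which \eqref{eq:H} does not provide. For interacting fermions, much is known about the energy (see, for instance, \cite{B92,GS94,BNPSS21}) and about macroscopic densities \cite{FLS18}. The work closest to ours is that of Bach \cite{B92} and of Graf and Solovej \cite{GS94}. They control pair correlations by the distance of the one-body density matrix from a projection, and that distance by the energy. We follow this strategy, with a new inequality that controls the whole law of the points. The trace distance of a state from a Slater determinant can also be bounded through one-body quantities (cf.\ \cite{BMEL24}), but such bounds need the number of excited particles to be $o(1)$, whereas we allow $o(N_n)$. Couplings between two DPPs are studied in \cite{DM20}.

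The paper proceeds as follows. Section~\ref{sec:prelim} fixes notation and collects estimates for the harmonic ensemble. In Section~\ref{sec:comparison} we compare an arbitrary fermionic state with a DPP. Section~\ref{sec:lower} gives lower bounds for the Riesz energy, and Section~\ref{sec:trial} constructs states with less Riesz energy than the harmonic ensemble. The limit theorems are proved in Section~\ref{sec:limits}.

\section{Fermions on $\SS^d$}\label{sec:prelim}

\subsection{Fermionic states and point processes}\label{sec:fermions}

We refer to \cite[Section 5.2]{BR97} for the formalism. Let $S$ be a compact metric space with a finite Borel measure $dx$. Inner products are antilinear in the first variable. An \textit{$N$-fermion state} is a positive operator $\Gamma$ of trace one on the space $\bigwedge^NL^2(S)$ of antisymmetric functions in $L^2(S^N)$. Write $\Gamma=\sum_jp_j|\Psi_j\ket\bra\Psi_j|$ with unit vectors $\Psi_j$. The point process of $\Gamma$ is $\xi_\Gamma=\sum_i\delta_{x_i}$, where $(x_1,\dots,x_N)$ has density $\sum_jp_j|\Psi_j|^2$. We identify a unit vector with its rank one projection.

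The annihilation operators are
\[
(a(x)\Psi)(x_2,\dots,x_N)=\sqrt N\,\Psi(x,x_2,\dots,x_N),\qquad
a(f)=\int\overline{f(x)}\,a(x)\,dx .
\]
The vector $a(x)\Psi$ is defined for almost every $x$, and for every $x$ if $\Psi$ is continuous. With $a^*(f)=a(f)^*$, we have $\|a(f)\|=\|f\|_2$ and the anticommutation relations
\[
\{a(f),a(f')\}=0,\qquad \{a(f),a^*(f')\}=\bra f,f'\ket,\qquad \{a(x),a^*(f)\}=f(x).
\]
The first two correlation functions of $\xi_\Psi$ are $\|a(x)\Psi\|^2$ and $\|a(y)a(x)\Psi\|^2$. The \textit{one-body density matrix} $\gamma$ of $\Gamma$ is defined by $\bra f,\gamma f'\ket=\Tr\Gamma a^*(f')a(f)$. It satisfies $0\le\gamma\le1$ and $\Tr\gamma=N$.

Let $P$ be an orthogonal projection of rank $N$ with kernel $K(x,y)$, and put $Q=1-P$ and $K_x=K(\cdot,x)$. Let $\Omega$ be the Slater determinant of an orthonormal basis of $\ran P$. Then $\xi_\Omega$ is the DPP with kernel $K$. By Wick's theorem, the expectation in $\Omega$ of a product of creation and annihilation operators is a signed sum over pairings, and the only nonzero contractions are
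\begin{equation}\label{eq:wick}
\bra\Omega,a^*(f)a(f')\Omega\ket=\bra f',Pf\ket,\qquad
\bra\Omega,a(f)a^*(f')\Omega\ket=\bra f,Qf'\ket .
\end{equation}

\subsection{The harmonic ensemble}

To absorb the scaling, we work on the sphere $X=n\SS^d$ of radius $n$, with surface measure $dx$ and geodesic distance $r(x,y)$. The chordal distance satisfies $2r/\pi\le|x-y|\le r$. Positive constants $c,C$ depend only on $d$ and $s$.

The space $\cY_\ell$ of spherical harmonics of degree $\ell$ has dimension $d_\ell\le C(1+\ell)^{d-1}$, and $-\Delta_X$ acts on it as $\lambda_\ell=\ell(\ell+d-1)/n^2$. Except in Section~\ref{sec:comparison}, $P$ is the projection onto $\bigoplus_{\ell\le n}\cY_\ell$ and $N=N_n$ is its rank. Thus $\xi_\Omega$ is the harmonic ensemble. Its density $\varrho_n=K(x,x)=N/|X|$ tends to $\varrho=K^{(d)}(0,0)>0$.

Let $\exp:\R^d\to X$ be the exponential map at the north pole $o$. It is $1$-Lipschitz, and its Jacobian $j_n$ tends to $1$ locally uniformly. It is shown in \cite[Section 5]{KS20} that
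\begin{equation}\label{eq:KS}
K(\exp x,\exp y)\to K^{(d)}(x,y)\quad\text{locally uniformly on }\R^d\times\R^d .
\end{equation}
We also need bounds on all of $X$. For $0\le r\le\pi n$, put
\[
\kappa(r)=(1+r)^{-d-1}+n^{-2}(1+\pi n-r)^{1-d}.
\]
A bounded change in $r$ changes $\kappa(r)$ by a bounded factor.

\begin{lmm}\label{lem:kernel}
Write $r=r(x,y)$.
\begin{enumerate}
\item[(a)] $K(x,y)^2\le C\kappa(r)$, and for every measurable $h\ge0$,
\[
\int_Xh(r)\kappa(r)\,dy\le C\int_0^{\pi n}\frac{h(t)}{(1+t)^2}\,dt .
\]
\item[(b)] $\Lip(f)\le C\|f\|_2$ for $f\in\ran P$. Moreover $\|K_x-K_y\|_2\le Cr$ and $\varrho_n^2-K(x,y)^2\le Cr^2$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) By \cite[Proposition 4.2]{KS20},
\[
K(x,y)=\varrho_n\,P_n^{(d/2,d/2-1)}(\cos(r/n))\big/P_n^{(d/2,d/2-1)}(1),
\]
and the denominator is of order $n^{d/2}$. For $\alpha\ge-1/2$ and $0\le\theta\le\pi/2$, the Jacobi polynomials satisfy $P_n^{(\alpha,\beta)}(\cos\theta)=O(n^\alpha(1+n\theta)^{-\alpha-1/2})$ \cite[Theorem 7.32.2]{Sz}. Together with $P_n^{(\alpha,\beta)}(-t)=(-1)^nP_n^{(\beta,\alpha)}(t)$, this gives $K^2\le C\kappa$. The second claim follows since a geodesic sphere of radius $t$ has area at most $C\min(t,\pi n-t)^{d-1}$.

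(b) Along a great circle parametrized by arc length, $f\in\ran P$ is a trigonometric polynomial with frequencies in $[-1,1]$. Bernstein's inequality gives $\Lip(f)\le\|f\|_\infty\le\sqrt{\varrho_n}\,\|f\|_2$. Applied twice to $K_x$, whose modulus is largest at $x$, it gives $\varrho_n-K(x,y)\le\varrho_nr^2/2$. The last two claims follow, because $\|K_x-K_y\|_2^2=2(\varrho_n-K(x,y))$.
\end{proof}

For a state $\Gamma$ and $\omega\in O(d+1)$, the \textit{scaled point process} is
\[
\eta_{\Gamma,\omega}=\sum_{x\in\xi_\Gamma}\delta_{\exp^{-1}(\omega^{-1}x)},
\]
where $\exp^{-1}$ is the inverse of $\exp$ on the ball $B_{\pi n}\subset\R^d$. We write $\eta_\Gamma$ when $\omega$ is Haar distributed and independent of $\xi_\Gamma$. We call $\Gamma$ \textit{rotation invariant} if it is invariant under $O(d+1)$. In that case each $\eta_{\Gamma,\omega}$ has the law of $\eta_\Gamma$. For $R>0$, let
\[
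D_R(\Gamma)=\int_{O(d+1)}d_{\mathrm{TV}}\big(\eta_{\Gamma,\omega}|_{B_R},\,\Xi|_{B_R}\big)\,d\omega ,
\]
where $d_{\mathrm{TV}}$ is the total variation distance between the laws.

\begin{lmm}\label{lem:free}
For each $R>0$, $D_R(\Omega)\to0$ as $n\to\infty$.
\end{lmm}

\begin{proof}
Let $\rho_m^{(n)}$ and $\rho_m$ be the correlation functions of $\eta_\Omega$ and $\Xi$. The inclusion-exclusion formula for the Janossy densities gives
\[
D_R(\Omega)\le\sum_{m\ge1}\frac{2^m}{m!}\|\rho^{(n)}_m-\rho_m\|_{L^1(B_R^m)}.
\]
Each term tends to $0$ by \eqref{eq:KS}. Both correlation functions are at most $C^m$ by Hadamard's inequality, so dominated convergence applies.
\end{proof}

\subsection{The Riesz interaction}

From now on $-1<s<d+2$. On $X$ we put
\[
T=-\sum_{j}\Delta_{x_j},\qquad W=\sum_{j<k}v(x_j,x_k),\qquad v(x,y)=v_s(|x-y|).
\]
Under $x=nu$, the operator \eqref{eq:H} becomes, up to an additive constant,
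\[
n^2(T+\eps_nW),\qquad \eps_n=g_nn^{s-2}.
\]
Since $W$ is bounded below, the form sum on $\bigwedge^NL^2(X)$ is a self-adjoint operator with compact resolvent. A \textit{ground state} is any state whose range lies in the lowest eigenspace. The normalized projection onto this eigenspace is a rotation invariant ground state.

Fix $\sigma$ with $\max(0,-s)<\sigma<1$. Then
\begin{equation}\label{eq:v}
\int_{r(x,y)\le6}|v(x,y)|\,r(x,y)^2\,dy\le C,\qquad
|v(x,y)|\le Cr(x,y)^\sigma\ \text{ if }r(x,y)\ge1 .
\end{equation}
Smooth antisymmetric functions vanish on the diagonals, so they belong to the form domain by \eqref{eq:v}. The vector $\Omega$ is the ground state of $T$, and its eigenvalue $E_0$ is of order $N$. For a state $\Gamma$ we define
\[
\delta(\Gamma)=\frac{\Tr T\Gamma-E_0}{N}\ge0,\qquad w(\Gamma)=\frac{\Tr W\Gamma}{N}.
\]
The ground states of $H_n$ minimize $\delta+\eps_nw$.

\section{Comparison with determinantal point processes}\label{sec:comparison}

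In this section $S$ and $P$ are arbitrary, as in Section~\ref{sec:fermions}. Let $\Gamma$ be an $N$-fermion state. Let $k(x)=K(x,x)$, and let $e_+(x)$ and $e_-(x)$ be the densities (the diagonals of the kernels) of the positive trace class operators $Q\gamma Q$ and $P(1-\gamma)P$. They describe the particles outside $\ran P$ and the holes inside it. Since $\Tr\gamma=\Tr P$,
\[
m(\Gamma):=\int e_+\,dx=\int e_-\,dx\le N .
\]

\begin{prp}\label{prp:comparison}
Let $F$ be a bounded real measurable function on finite configurations such that $|F(\xi+\delta_x)-F(\xi)|\le L(x)$ for all $\xi$ and $x$, with $L$ measurable. Then
\[
|\E F(\xi_\Gamma)-\E F(\xi_\Omega)|\le\int_SL\,\big(4\sqrt{ke_+}+2\sqrt{ke_-}+e_+\big)\,dx .
\]
\end{prp}

The proof rotates $\Gamma$ into an independent copy of $\Omega$. This is a fermionic form of the Gaussian rotation argument of Maurey and Pisier \cite{P86}.

\begin{proof}
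The right-hand side is concave in $\Gamma$, so we may assume that $\Gamma$ is a unit vector $\Psi$. Consider $2N$ fermions on $S\times\{1,2\}$, and let $a_1,a_2$ be the annihilation operators of the two labels. Let $\Theta_0$ be the normalized antisymmetric product of $\Psi$, with label $1$, and $\Omega$, with label $2$. Define $J$ by $(Jf)(x,1)=-f(x,2)$ and $(Jf)(x,2)=f(x,1)$, and put
\[
\Theta_t=(e^{tJ})^{\otimes2N}\Theta_0,\qquad 0\le t\le\pi/2 .
\]
Let $\phi(t)$ be the expectation in $\Theta_t$ of $F$, evaluated at the points with label $1$. At $t=\pi/2$ the labels are exchanged, so $\phi(0)=\E F(\xi_\Psi)$ and $\phi(\pi/2)=\E F(\xi_\Omega)$.

Let $\nabla_x$ be multiplication by $F(\xi+\delta_x)-F(\xi)$, where $\xi$ consists of the points with label $1$. The derivative of $\Theta_t$ is $\sum_iJ_i\Theta_t$, where $J_i$ acts on the $i$-th variable. By antisymmetry all $2N$ terms contribute equally to $\phi'$. Summing over the label of the first variable, we obtain
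\begin{equation}\label{eq:deriv}
\phi'(t)=-2\re\int_S\bra a_1(x)\Theta_t,\nabla_x\,a_2(x)\Theta_t\ket\,dx .
\end{equation}

Fix $x$ and write $a_i(x)=c_i+b_i$ with $c_i=a_i(K_x)$, so that $\|c_i\|=\sqrt{k(x)}$. The vector $b_i\Theta_t$ is obtained by applying $Q$ to $y\mapsto a_i(y)\Theta_t$ and evaluating at $x$. The one-body density matrix of $\Theta_0$ is $\gamma\oplus P$. Hence that of $\Theta_t$ has the diagonal blocks $\gamma\cos^2t+P\sin^2t$ and $\gamma\sin^2t+P\cos^2t$. It follows that, for almost every $x$,
\[
\|b_1\Theta_t\|=\sqrt{e_+}\cos t,\qquad
\|b_2\Theta_t\|=\sqrt{e_+}\sin t,\qquad
\|c_2^*\Theta_t\|=\sqrt{e_-}\sin t .
\]
The operator $\nabla_x$ commutes with $c_2$, because removing a point with label $2$ does not change $\xi$. Also $c_2^*c_1=-c_1c_2^*$. Therefore the integrand in \eqref{eq:deriv} equals
\[
\bra(c_1+b_1)\Theta_t,\nabla_xb_2\Theta_t\ket
+\bra c_2^*b_1\Theta_t-c_1c_2^*\Theta_t,\nabla_x\Theta_t\ket .
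\]
Its modulus is at most
\[
L\,\big\{(\sqrt k+\sqrt{e_+}\cos t)\sqrt{e_+}\sin t+\sqrt{ke_+}\cos t+\sqrt{ke_-}\sin t\big\}.
\]
Integrating \eqref{eq:deriv} over $[0,\pi/2]$ gives the result.
\end{proof}

Let $\|\xi-\xi'\|$ be the total mass of $|\xi-\xi'|$. For simple configurations it is the number of points that belong to exactly one of them.

\begin{cor}\label{cor:coupling}
There is a coupling with $\E\|\xi_\Gamma-\xi_\Omega\|\le7\sqrt{Nm(\Gamma)}$.
\end{cor}

\begin{proof}
For $L=1$, the bound in Proposition~\ref{prp:comparison} is at most $6\sqrt{Nm}+m\le7\sqrt{Nm}$ by the Cauchy--Schwarz inequality. For $l\ge1$ consider the metric
\[
\mathsf d_l(\xi,\xi')=\sup\Big\{\int f\,d(\xi-\xi'):|f|\le1,\ \Lip(f)\le l\Big\}.
\]
It induces the weak topology on the compact space of $N$-point configurations. A $1$-Lipschitz function on this space extends to a bounded $1$-Lipschitz function on all finite configurations, to which the proposition applies with $L=1$. By Kantorovich--Rubinstein duality, there is a coupling $\pi_l$ with $\int\mathsf d_l\,d\pi_l\le7\sqrt{Nm}$. Let $\pi$ be a weak limit point of $(\pi_l)$. Since $\mathsf d_l$ is continuous and increasing in $l$, we have $\int\mathsf d_l\,d\pi\le7\sqrt{Nm}$ for every $l$. Finally, $\mathsf d_l(\xi,\xi')\uparrow\|\xi-\xi'\|$.
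\end{proof}

\section{Lower bounds for the Riesz energy}\label{sec:lower}

We return to $X$ and decompose the potential into positive definite kernels, in the spirit of Fefferman and de la Llave \cite{FL86}. Differentiation in $r$ shows that
\[
v_s(r)=v_s(1)+\frac1{2\Gamma(1+s/2)}\int_0^\infty(e^{-\tau r^2}-e^{-\tau})\,\tau^{s/2-1}\,d\tau ,
\]
where, in this formula only, $\Gamma$ is the Gamma function. Put $G_\tau(x,y)=e^{-\tau|x-y|^2}$, and define $w_\tau$ in the same way as $w$, with $G_\tau$ in place of $v$. Then, with a constant $c_s>0$,
\begin{equation}\label{eq:decomp}
w(\Gamma)-w(\Omega)=c_s\int_0^\infty\big(w_\tau(\Gamma)-w_\tau(\Omega)\big)\,\tau^{s/2-1}\,d\tau .
\end{equation}

\begin{prp}\label{prp:lower}
{\rm (a)} Every $N_n$-fermion state satisfies $w(\Gamma)\ge w(\Omega)-C$.

{\rm (b)} If $\Gamma_n$ are $N_n$-fermion states and $\eta_{\Gamma_n}$ converges weakly to $\Xi$, then
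\[
\liminf_{n\to\infty}\big(w(\Gamma_n)-w(\Omega)\big)\ge0 .
\]
\end{prp}

\begin{proof}
We first show that every state satisfies
\begin{equation}\label{eq:wtau}
w_\tau(\Gamma)-w_\tau(\Omega)\ge-C\min(\tau^{1/2},\tau^{-d/2-1}).
\end{equation}
The two-point function of $\xi_\Omega$ is $\varrho_n^2-K^2\le Cr^2$, so $w_\tau(\Omega)\le C\tau^{-d/2-1}$. Since $w_\tau(\Gamma)\ge0$, this proves one of the two bounds. For the other, let $\xi=\sum_{j=1}^N\delta_{x_j}$ and $\nu=\xi-\varrho_n\,dx$. The kernel $G_\tau$ is positive definite, and $I=\int G_\tau(x,y)\,dy$ does not depend on $x$. Hence
\[
0\le\iint G_\tau\,d\nu\,d\nu=2\sum_{j<k}G_\tau(x_j,x_k)+N-N\varrho_nI .
\]
For $\xi=\xi_\Omega$, the expectation of this quantity is
\[
\iint(1-G_\tau)K^2\,dx\,dy\le CN\int_0^\infty\frac{\min(1,\tau t^2)}{(1+t)^2}\,dt\le CN\tau^{1/2},
\]
by $\iint K^2=N$ and Lemma~\ref{lem:kernel}(a). Subtracting it from the nonnegative expectation for $\xi_\Gamma$, we obtain \eqref{eq:wtau}. The right-hand side of \eqref{eq:wtau} is integrable against $\tau^{s/2-1}d\tau$ because $-1<s<d+2$. This proves (a).

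For (b), by \eqref{eq:decomp}, \eqref{eq:wtau} and Fatou's lemma, it is enough to treat $w_\tau$ for fixed $\tau$. Averaging $\Gamma_n$ over $O(d+1)$ changes neither $w_\tau(\Gamma_n)$ nor the law of $\eta_{\Gamma_n}=\sum_i\delta_{y_i}$, so we assume that $\Gamma_n$ is rotation invariant. Take $0\le\varphi\in C_c(\R^d)$ with integral one. By invariance, and since $\exp$ is $1$-Lipschitz, for large $n$ we have
\[
2\varrho_nw_\tau(\Gamma_n)\int\varphi j_n\,dy
=\E\sum_{i\ne j}\varphi(y_i)G_\tau(\exp y_i,\exp y_j)
\ge\E\sum_{i\ne j}\varphi(y_i)e^{-\tau|y_i-y_j|^2}.
\]
The last sum is a nonnegative lower semicontinuous function of the configuration in the vague topology. Therefore
\[
\liminf_{n\to\infty}w_\tau(\Gamma_n)\ge\frac1{2\varrho}\int_{\R^d}e^{-\tau|y|^2}\big(\varrho^2-K^{(d)}(0,y)^2\big)\,dy .
\]
By \eqref{eq:KS} and dominated convergence, the right-hand side is $\lim_nw_\tau(\Omega)$.
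\end{proof}

\section{Lowering the energy of the harmonic ensemble}\label{sec:trial}

We first find a local perturbation of $\Omega$ that changes $W$ at first order, uniformly in $n$. We then apply it in many disjoint caps at once. Throughout this section $n$ is large.

\subsection{A local perturbation}

For $f\in C_c^\infty(B_1)$, define $\tilde f\in C^\infty(X)$, supported in the open cap of radius $1$ about $o$, by $\tilde f(\exp y)=j_n(y)^{-1/2}f(y)$. The map $f\mapsto\tilde f$ preserves inner products. Given $f_1,\dots,f_4\in C_c^\infty(B_1)$, put
\[
A=a^*(\tilde f_1)a^*(\tilde f_2)a(\tilde f_4)a(\tilde f_3),\qquad
\Lambda_n=\bra\Omega,WA\Omega\ket-\bra A^*\Omega,W\Omega\ket .
\]
Matrix elements of $W$ are understood as integrals.

\begin{lmm}\label{lem:local}
One can choose $f_1,\dots,f_4$, depending only on $d$ and $s$, so that $\liminf_{n\to\infty}|\Lambda_n|>0$.
\end{lmm}

\begin{proof}
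\textit{Step 1: a formula for $\Lambda_n$.}
Let $f\wedge f'=(f\otimes f'-f'\otimes f)/\sqrt2$ and $\cV(h,h';q,q')=\bra h\wedge h',v\cdot(q\wedge q')\ket$. We claim that
\begin{equation}\label{eq:Lambda}
\Lambda_n=\cV(P\tilde f_3,P\tilde f_4;Q\tilde f_1,Q\tilde f_2)-\cV(Q\tilde f_3,Q\tilde f_4;P\tilde f_1,P\tilde f_2).
\end{equation}
By truncation and dominated convergence, we may assume here that $v$ is bounded. Let $(Y_j)$ be an orthonormal basis of $\ran P$. For $h,h'\in\ran P$ and $q,q'\in\ran Q$, Wick's theorem gives the Slater--Condon rules
\begin{align*}
\bra\Omega,Wa^*(q)a(h)\Omega\ket&=\sum_j\cV(h,Y_j;q,Y_j),\\
\bra\Omega,Wa^*(q)a^*(q')a(h')a(h)\Omega\ket&=\cV(h,h';q,q').
\end{align*}
The sum over $j$ is the form of a bounded operator on $L^2(X)$ commuting with $O(d+1)$. The $\cY_\ell$ are pairwise inequivalent irreducible representations, so this operator commutes with $P$ and the sum vanishes.

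Now write $\tilde f_i=P\tilde f_i+Q\tilde f_i$. Then $A\Omega$ is the sum of $\bra\Omega,A\Omega\ket\Omega$, of terms of the form $a^*(q)a(h)\Omega$, and of
\[
a^*(Q\tilde f_1)a^*(Q\tilde f_2)a(P\tilde f_4)a(P\tilde f_3)\Omega .
\]
The same holds for $A^*\Omega$ with $(f_1,f_2)$ and $(f_3,f_4)$ exchanged. The multiples of $\Omega$ cancel in $\Lambda_n$, and \eqref{eq:Lambda} follows.

\textit{Step 2: the main term.}
Let $f_3\ge0$ be radial and not identically zero, let $f_4=\partial_1f_3$, and put $h_i=K^{(d)}f_i$ for $i=3,4$. The Fourier transform of $f_3$ is positive on the unit ball. By \eqref{eq:Kd}, $h_3(0)>0$, $h_4(0)=0$ and $\partial_1h_4(0)<0$. So we can take a real $\varphi\in C_c^\infty(B_1)$, not identically zero, on whose support $h_4\partial_1h_3-h_3\partial_1h_4>0$. For $p\in\R^d$, to be chosen below, set
\[
f_1(y)=e^{\ii p\cdot y}\varphi(y),\qquad f_2(y)=e^{-\ii p\cdot y}\varphi(y).
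\]
By \eqref{eq:KS}, $(P\tilde f_i)\circ\exp\to h_i$ on $B_1$ for $i=3,4$, and these functions are uniformly Lipschitz by Lemma~\ref{lem:kernel}(b). Since $s<d+2$, dominated convergence gives
\[
\cV(P\tilde f_3,P\tilde f_4;\tilde f_1,\tilde f_2)\to
M(p):=\ii\int_{\R^d}v_s(|z|)\,\psi(z)\sin(p\cdot z)\,dz ,
\]
where
\[
\psi(z)=\int\big(h_3(y+z)h_4(y)-h_4(y+z)h_3(y)\big)\varphi(y+z)\varphi(y)\,dy .
\]
The function $\psi$ is smooth, odd and compactly supported, and $\partial_1\psi(0)>0$. Thus $M$ is, up to sign, the Fourier transform of the compactly supported distribution $\mathrm{p.v.}\,v_s(|z|)\psi(z)$. This distribution is not a smooth function. Indeed, on the first coordinate axis it equals $\partial_1\psi(0)\,t\,v_s(|t|)(1+O(t^2))$ for $t\neq0$, and for $s>-1$ this is not of the form $\alpha t+O(t^3)$. Hence $M$ is not rapidly decreasing: there is $l_0$ such that
\begin{equation}\label{eq:M}
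|M(p)|\ge|p|^{-l_0}\quad\text{for an unbounded set of }p .
\end{equation}

\textit{Step 3: the other terms.}
Put $\|f\|_*=\Lip(f)+\|(1+r(o,\cdot))^{\sigma/2}f\|_2$. We have
\[
|(f\wedge f')(x,y)|\le r(x,y)\big(|f(x)|\Lip(f')+|f'(x)|\Lip(f)\big).
\]
We use this for $r(x,y)\le1$, and $r(x,y)\le(1+r(o,x))(1+r(o,y))$ otherwise. Then \eqref{eq:v} gives $\iint|v|\,|f\wedge f'|^2\le C\|f\|_*^2\|f'\|_*^2$, and hence
\begin{equation}\label{eq:Vbound}
|\cV(h,h';q,q')|\le C\|h\|_*\|h'\|_*\|q\|_*\|q'\|_* .
\end{equation}
Fix $\sigma'\in(\sigma,1)$. By Lemma~\ref{lem:kernel}(a), $|P\tilde f_i|^2\le C\kappa(r(o,\cdot))$, and so
\[
\|(1+r(o,\cdot))^{\sigma'/2}P\tilde f_i\|_2\le C
\]
with $C$ independent of $p$. H\"older's inequality and Lemma~\ref{lem:kernel}(b) give $\|P\tilde f_i\|_*\le C\|P\tilde f_i\|_2^{1-\sigma/\sigma'}$. Also $\|\tilde f_i\|_*\le C(1+|p|)$. For $i=1,2$, \eqref{eq:KS} and \eqref{eq:Kd} show that
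\[
\lim_{n\to\infty}\|P\tilde f_i\|_2^2=\frac1{(2\pi)^d}\int_{|p'|<1}|\hat\varphi(p'\mp p)|^2\,dp',
\]
which decreases rapidly in $p$.

Expand $Q=1-P$ in \eqref{eq:Lambda}. Every term except the one treated in Step 2 contains $P\tilde f_1$ or $P\tilde f_2$. By \eqref{eq:Vbound}, $\limsup_n|\Lambda_n-M(p)|=O(|p|^{-l})$ for every $l$. A sufficiently large $p$ from \eqref{eq:M} therefore has the required property.
\end{proof}

\subsection{A rotation invariant trial state}

\begin{prp}\label{prp:trial}
For all large $n$ and all $t\in[0,1]$, there is an $N_n$-fermion state $\Gamma^t$ with
\[
\delta(\Gamma^t)\le Ct^2,\qquad w(\Gamma^t)\le w(\Omega)-ct+Ct^2 .
\]
\end{prp}

\begin{proof}
\textit{Step 1: construction.}
Take $A$ from Lemma~\ref{lem:local}. Choose $|\zeta|=1$ with $\zeta\Lambda_n=-|\Lambda_n|$, and put $Z=\zeta A-\bar\zeta A^*$. This operator is skew-adjoint and preserves the number of particles, and
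\begin{equation}\label{eq:first}
2\re\bra\Omega,WZ\Omega\ket=2\re(\zeta\Lambda_n)\le-c .
\end{equation}
For $\omega\in O(d+1)$, let $Z_\omega$ be the same operator built from the rotated functions $f_i^\omega=\tilde f_i\circ\omega^{-1}$. These are supported in the cap of radius $1$ with center $\omega o$.

Take a Poisson process on $O(d+1)$ with intensity $N\,d\omega$. Keep those $\omega$ whose center is at distance more than $2$ from all other centers (Mat\'ern's hard-core construction), and call the resulting set $\mathcal S$. Its caps are disjoint, $\#\mathcal S\le CN$, and $\E\,\#\mathcal S\ge cN$ because the centers have bounded intensity $\varrho_n$. An even polynomial in the creation and annihilation operators of one cap commutes with those of any other cap. Define
\[
U_t=\prod_{\omega\in\mathcal S}e^{tZ_\omega},\qquad \Gamma^t=\E\,|U_t\Omega\ket\bra U_t\Omega| .
\]
Each $U_t\Omega$ is a smooth function. The state $\Gamma^t$ is rotation invariant, so its one-point function equals $\varrho_n$ for all $t$.

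\textit{Step 2: the kinetic energy.}
We have $[T,a^*(f)]=a^*(-\Delta f)$ and $[T,a(f)]=a(\Delta f)$. So $[T,Z_\omega]$ is an even polynomial of norm at most $C$ that belongs to the same cap as $Z_\omega$. Hence
\[
\frac{d^2}{dt^2}U_t^*TU_t=\sum_{\omega\in\mathcal S}U_t^*[[T,Z_\omega],Z_\omega]U_t
\]
has norm at most $CN$. The function $t\mapsto\bra U_t\Omega,TU_t\Omega\ket$ on $\R$ is minimal at $t=0$. Taylor's formula gives $\delta(\Gamma^t)\le Ct^2$.

\textit{Step 3: the two-point function at short distances.}
Put $a_t(x)=U_t^*a(x)U_t$. The commutator $[a(x),Z_\omega]$ is a sum of four cubic monomials with the scalar factors $f_i^\omega(x)$. Integrating in $t$, we get
\begin{equation}\label{eq:at}
a_t(x)=a(x)+R_t(x),\qquad R_t(x)=\sum_{\omega\in\mathcal S}\sum_{i=1}^4f_i^\omega(x)\,R_i^\omega(t),
\end{equation}
with operators $R_i^\omega(t)$ of the following form. Fix an orthonormal basis $(\chi_l)$ of the span of $f_1,\dots,f_4$. The operators $a(\chi_l^\omega)$ and $a^*(\chi_l^\omega)$ generate a finite-dimensional algebra whose relations do not depend on $n$ or $\omega$. Each $R_i^\omega(t)$ is an odd polynomial of bounded degree in these generators, and its coefficients are bounded in $C^2[0,1]$, uniformly in $n$ and $\omega$. At most one $\omega$ contributes to \eqref{eq:at} for a given $x$.

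The two-point function of $\Gamma^t$ is $\rho_t(x,y)=\E\|\Phi_t(x,y)\|^2$, where $\Phi_t(x,y)=a_t(y)a_t(x)\Omega$. On $\bigwedge\ran P$ the operator $a(x)$ agrees with $a(K_x)$. Therefore
\begin{multline}\label{eq:Phi}
\Phi_t(x,y)=\big(a(K_y)a(K_x)+R_t(y)a(K_x)-R_t(x)a(K_y)\\
+R_t(y)R_t(x)+\{a(y),R_t(x)\}\big)\Omega .
\end{multline}
The anticommutator is again a polynomial in the generators, with the additional scalar factors $\chi_l^\omega(y)$. By Lemma~\ref{lem:kernel}(b), the vectors $\partial_t^j\Phi_t(x,y)$ for $j=0,1,2$ are bounded and Lipschitz in $(x,y)$, uniformly in $n$, $t$ and $\mathcal S$. They vanish for $x=y$, since $a(x)^2=0$. Thus
\begin{equation}\label{eq:near}
\big|\partial_t^j\|\Phi_t(x,y)\|^2\big|\le C\min(1,r(x,y)^2),\qquad j=0,1,2 .
\end{equation}

\textit{Step 4: the two-point function at long distances.}
Let $r=r(x,y)>6$. No cap contains both $x$ and $y$, so the anticommutator in \eqref{eq:Phi} vanishes. Expand $\|\Phi_t(x,y)\|^2$ by Wick's theorem. In each monomial, an even number of operators come from $x$ and an even number come from $y$.

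The pairings that do not connect these two groups give the value that would result if the groups anticommuted and were independent, namely $\|a_t(x)\Omega\|^2\|a_t(y)\Omega\|^2$. Every other pairing has at least two contractions between the groups. By \eqref{eq:wick} and the disjointness of the caps, such a contraction is zero or equals $\pm\bra f,Pf'\ket$ or its conjugate. Here $f$ is $K_x$ or a unit vector supported within distance $2$ of $x$, and likewise for $f'$ and $y$. By Lemma~\ref{lem:kernel}(a), it is at most $C\sqrt{\kappa(r)}$ in modulus. The contractions do not depend on $t$, so
\[
\|\Phi_t(x,y)\|^2=\|a_t(x)\Omega\|^2\|a_t(y)\Omega\|^2+O(\kappa(r)),
\]
with the error measured in $C^2[0,1]$.

The operator $a_t(x)$ depends only on the Poisson points with center within distance $3$ of $x$. Hence the two factors on the right are independent, and each has mean $\varrho_n$. The expectation of their product is thus constant in $t$, and
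\begin{equation}\label{eq:far}
|\partial_t^2\rho_t(x,y)|\le C\kappa(r(x,y))\qquad\text{for }r(x,y)>6 .
\end{equation}

\textit{Step 5: the Riesz energy.}
We have $w(\Gamma^t)=(2N)^{-1}\iint v\rho_t\,dx\,dy$, and \eqref{eq:near} allows us to differentiate twice under the integral and the expectation. By \eqref{eq:v}, \eqref{eq:near}, \eqref{eq:far} and Lemma~\ref{lem:kernel}(a),
\[
\Big|\frac{d^2}{dt^2}w(\Gamma^t)\Big|\le C+C\int_6^\infty r^{\sigma-2}\,dr\le C .
\]
By rotation invariance of $W$ and of the state $\Omega$, \eqref{eq:first} holds for each $Z_\omega$. So
\[
\frac d{dt}w(\Gamma^t)\Big|_{t=0}=\frac1N\,\E\sum_{\omega\in\mathcal S}2\re\bra\Omega,WZ_\omega\Omega\ket\le-c .
\]
Taylor's formula completes the proof.
\end{proof}

\section{Scaling limits of fermions on $\SS^d$}\label{sec:limits}

We begin with the result on arbitrary states.

\begin{thm}\label{thm:stability}
Let $d,n\ge1$, and let $\Gamma$ be an $N_n$-fermion state with finite kinetic energy. Then $\xi_\Gamma$ can be coupled with the harmonic ensemble $\xi_\Omega$ so that
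\begin{equation}\label{eq:stab}
\E\|\xi_\Gamma-\xi_\Omega\|\le C\,\delta(\Gamma)^{1/4}N_n ,
\end{equation}
where $C$ depends only on $d$. For every $R>0$,
\[
D_R(\Gamma)\le CR^d\,\delta(\Gamma)^{1/4}+D_R(\Omega).
\]
In particular, $D_R(\Gamma_n)\to0$ whenever $\delta(\Gamma_n)\to0$.
\end{thm}

\begin{proof}
For $\ell\le n$, let $m_\ell\in[0,d_\ell]$ be the trace of $1-\gamma$ over $\cY_\ell$, so that $m(\Gamma)=\sum_{\ell\le n}m_\ell$. Since $\Tr(\gamma-P)=0$ and $-\Delta\ge\lambda_{n+1}$ on $\ran Q$,
\[
N\delta(\Gamma)=\Tr(-\Delta-\lambda_{n+1})(\gamma-P)
\ge\sum_{\ell\le n}(\lambda_{n+1}-\lambda_\ell)m_\ell
\ge\sum_{\ell\le n}\frac{n+1-\ell}{n}\,m_\ell .
\]
For $t>0$, at most $tn$ indices $\ell\le n$ satisfy $n+1-\ell\le tn$, and each of them has $m_\ell\le CN/n$. Hence $m(\Gamma)\le CtN+N\delta(\Gamma)/t$. Optimizing in $t$ gives $m(\Gamma)\le CN\delta(\Gamma)^{1/2}$, and Corollary~\ref{cor:coupling} gives \eqref{eq:stab}.

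Under any coupling, $\eta_{\Gamma,\omega}$ and $\eta_{\Omega,\omega}$ agree on $B_R$ unless an unmatched point lies within distance $R$ of $\omega o$. For a given point, the set of such $\omega$ has Haar measure at most $CR^d/N$. Thus
\begin{equation}\label{eq:localize}
D_R(\Gamma)\le CR^d\,\frac{\E\|\xi_\Gamma-\xi_\Omega\|}{N}+D_R(\Omega).
\end{equation}
The remaining assertions follow from \eqref{eq:stab} and Lemma~\ref{lem:free}.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $d\ge1$, $-1<s<d+2$ and $g_n\ge0$. For each $n$, let $\Gamma_n$ be any ground state of the $N_n$-fermion Hamiltonian \eqref{eq:H}. The following are equivalent as $n\to\infty$.
\begin{enumerate}
\item[(i)] $g_n=o(n^{2-s})$.
\item[(ii)] There are couplings with the harmonic ensembles such that $\E\|\xi_{\Gamma_n}-\xi_\Omega\|=o(N_n)$.
\item[(iii)] $D_R(\Gamma_n)\to0$ for every $R>0$.
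\item[(iv)] The randomly rotated scaled point process $\eta_{\Gamma_n}$ converges weakly to the DPP $\Xi$ with kernel \eqref{eq:Kd}.
\end{enumerate}
For every $n$, the coupling can be chosen so that
\[
\E\|\xi_{\Gamma_n}-\xi_\Omega\|\le C\,(g_nn^{s-2})^{1/4}N_n .
\]
If the $\Gamma_n$ are rotation invariant, then in {\rm (iii)} and {\rm (iv)} the random rotation can be replaced by any fixed one.
\end{thm}

\begin{proof}
Comparing $\Gamma_n$ with $\Omega$ and using Proposition~\ref{prp:lower}(a), we get
\[
\delta(\Gamma_n)\le\eps_n\big(w(\Omega)-w(\Gamma_n)\big)\le C\eps_n .
\]
Theorem~\ref{thm:stability} gives the bound on the coupling, so (i) implies (ii). By \eqref{eq:localize} and Lemma~\ref{lem:free}, (ii) implies (iii). By convexity, $d_{\mathrm{TV}}(\eta_{\Gamma_n}|_{B_R},\Xi|_{B_R})\le D_R(\Gamma_n)$, so (iii) implies (iv).

Suppose that (i) fails, so that $\eps_n\ge\eps>0$ along a subsequence. Since $\delta(\Gamma_n)\ge0$, comparison with the states of Proposition~\ref{prp:trial} gives, for large $n$ in this subsequence,
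\[
w(\Gamma_n)\le w(\Gamma^t)+\frac{\delta(\Gamma^t)}{\eps_n}\le w(\Omega)-ct+C(1+\eps^{-1})t^2 .
\]
Choosing a small $t>0$ independent of $n$, we find $\liminf_n(w(\Gamma_n)-w(\Omega))<0$. By Proposition~\ref{prp:lower}(b), (iv) fails.

The last assertion holds because, for a rotation invariant state, the law of $\eta_{\Gamma,\omega}$ does not depend on $\omega$.
\end{proof}

\begin{rem}
In terms of the number of points, condition (i) reads $g_n=o(N_n^{(2-s)/d})$. For $s<d$, the mean-field scaling is $g_n\asymp N_n^{2/d-1}$, and there the total interaction energy is already comparable with the kinetic energy. Theorem~\ref{thm:main} allows couplings larger than this by any factor $o(N_n^{1-s/d})$.
\end{rem}

\begin{rem}
Sufficiency extends to positive temperature. Let $\Gamma$ be the canonical Gibbs state of $H_n$ at temperature $n^2\vartheta$, where $0<\vartheta\le1/2$, and let $\mathsf S$ be its von Neumann entropy. The Gibbs variational principle and Proposition~\ref{prp:lower}(a) give $N\delta(\Gamma)\le C\eps_nN+\vartheta\mathsf S$. The same principle for $T$ gives
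\[
\mathsf S\le\Tr T\Gamma+\sum_{\ell\ge0}d_\ell\log(1+e^{-\lambda_\ell})\le N\delta(\Gamma)+CN .
\]
Hence $\delta(\Gamma)\le C(\eps_n+\vartheta)$. Gibbs states are rotation invariant. By Theorem~\ref{thm:stability}, their scaling limit at every point is $\Xi$ if $g_n=o(n^{2-s})$ and the temperature is $o(n^2)$.
\end{rem}

\begin{rem}
For ground states that are not rotation invariant, (iii) gives convergence in measure with respect to $\omega$. We have not proved convergence at a prescribed point in that case. We also do not claim that the exponent $1/4$ is optimal.
\end{rem}

\end{document}
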